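# Synthesizing Views with Least Recursion: The Star-Height Problem for Regular Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact view synthesis asks for view definitions that make each of a given set of source queries equivalent to a corresponding target query. We study this problem for views that are *regular queries*, the closure of conjunctive queries under union and binary transitive closure. The source and target queries may be regular queries or monadic Datalog programs. More generally, they may be Datalog programs supplied with equivalent monadic second-order formulas, which for source queries must use the relation symbols positively. We show that it is decidable whether suitable views exist, and whether they exist with at most $h$ nested closures, for any given $h$. The same holds for views that are unions of conjunctive two-way regular path queries (UC2RPQs). Consequently, the star height of a regular query is computable. It is also decidable whether a monadic Datalog program is equivalent to a regular query, and whether a query of either kind is equivalent to a UC2RPQ. We obtain no elementary bounds on the running times.

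## 1. Introduction

A view gives a name to a query, so that other queries can use its result as a relation. Calvanese, De Giacomo, Lenzerini, and Vardi [6, 7] proposed to derive view definitions automatically from *schema mappings*, which are pairs of a source query $q_s$ and a target query $q_t$. In the exact version of their problem, one looks for views $V$ such that $q_s[V]$, the result of substituting the views for the source relations, is equivalent to $q_t$ for every mapping.

**Recursive views.** For graph databases, the views synthesized in [6] are single path queries, even when the mappings contain conjunctions. The reason given there is that conjunctive regular path queries are not closed under substitution. Placing a conjunction under a Kleene star leads to the *regular queries* of Reutter, Romero, and Vardi [21], where conjunction, union, projection, and transitive closure nest freely. This language is closed under substitution and has decidable containment. It is therefore a natural setting for view synthesis over graphs.

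**How much recursion do the views need?** Once closures can be nested, we would like views that nest as few as possible. The question is already hard for the single mapping $a(\bar x)\leadsto q(\bar x)$. There it asks for the least nesting depth of closures among all regular queries equivalent to $q$, which we call the *star height* of $q$. It cannot be read off the syntax. For example,

$$\big[\,a(u,v)\wedge\exists z\,(a^+(v,z)\wedge c(z,z))\,\big]^+(x,y)$$

is equivalent to $a^+(x,y)\wedge\exists z\,(a^+(y,z)\wedge c(z,z))$, which has no nested closure.

Star height zero is *boundedness*. It is undecidable for Datalog [17], but decidable for monadic Datalog [13], for UC2RPQs [2], and for fixpoint logics that contain the regular queries [3]. We know of no earlier decision procedure for any positive height.

For regular languages, star height was shown computable by Hashiguchi [18]. Kirsten [19] gave a reduction to the limitedness of counter automata, and Colcombet and Löding [10] extended the result to tree languages. These theorems do not apply to queries. An expression parses a word or a tree into disjoint parts. A query is matched by a homomorphism, so its subqueries may overlap, run in parallel, and return to the same data any number of times.

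A related question is whether a recursive query can be expressed in a graph query language at all. Sufficient conditions are known for rewriting ontology-mediated queries into path-based languages [8]. Decision procedures are known for other goals, such as linear Datalog rewritability in the description logic $\mathcal{EL}$ [20] and equivalence of a UC2RPQ to one of given treewidth [16].

**Contributions of the paper.** We consider mappings between Datalog queries that come with equivalent formulas of monadic second-order logic (MSO), where the formulas of the source queries use the relation symbols positively. Regular queries and monadic Datalog programs are of this kind. We prove that exact view existence is decidable, and that views can be computed when they exist, for three view languages:

- regular queries with at most $h$ nested closures, where $h$ is part of the input (Theorem 10);
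- all regular queries (Theorem 17);
- unions of conjunctive regular path queries, with or without inverse (Theorem 18).

The first result makes the star height of regular queries computable. The second decides whether a monadic Datalog program is equivalent to a regular query. It does not follow from the first, since a program gives no evident bound on the heights to try. The third decides rewritability into UC2RPQs.

The proofs use three existing ideas. Saturating unknowns by congruence classes is the method of [6], and has a long history in language equations [1, 12]. A congruence of finite index for homomorphism-closed MSO properties appears in [5]. Turning a height question into a boundedness question follows [10, 18, 19]. Two lemmas are new. The first cuts a match of a regular query along a tree decomposition without increasing its height. The second replaces a match of arbitrary height by one of fixed height, given access to subqueries attached at single bags. Its proof uses stabilization in the style of Simon [23] and Colcombet [9].

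**Organization of the paper.** Section 2 fixes notation and recalls the results we use. Section 3 states the problem and shows that all heights occur. Section 4 reduces synthesis to the construction of certain formulas on trees. Sections 5 and 6 construct them for bounded and unbounded height. Section 7 treats path queries and rewritability, and Section 8 lists open problems.

## 2. Preliminaries

A *database* is a finite relational structure with nonempty domain. Containment ($\sqsubseteq$) and equivalence ($\equiv$) of queries refer to all databases.

A *conjunctive query* (CQ) is an existentially quantified conjunction of relational atoms and equalities. Its free variables are distinct, and a variable need not occur in any atom. Its *canonical database* is obtained by merging equated variables. A *match* assigns values to all its variables so that the atoms hold. Every query we consider is a possibly infinite union of CQs, its *expansions*. A CQ is contained in such a union iff it is contained in one of the expansions.

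**Regular queries.** These are built from relational atoms and equalities by finite conjunction, finite disjunction, existential quantification, and *closure atoms* $R^+(u,v)$. Here $R$ is a regular query with exactly two free variables, and $R^+$ is its transitive closure. The *height* of a regular query is the nesting depth of its closure atoms.

We use the following normal form. A *pattern* in $\mathcal P_{h,k}$ is an existentially quantified conjunction with at most $k$ variables, its *top variables*, and at most $k$ atoms. Each atom is relational, an equality, or, if $h\ge1$, a closure atom $R^+(u,v)$ in which $R$ is a union of distinct binary patterns from $\mathcal P_{h-1,k}$. The variables and atoms inside $R$ are not counted. The set $\mathcal P_{h,k}$ is finite up to renaming and grows with $h$ and $k$. Every regular query of height at most $h$ is equivalent to a union of patterns from some $\mathcal P_{h,k}$.

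An expansion of a pattern replaces each atom $R^+(u,v)$ by a *chain*

$$G_1(x_0,x_1)\wedge\dots\wedge G_m(x_{m-1},x_m),\qquad x_0=u,\quad x_m=v,\quad m\ge1,$$

where the $G_i$ are expansions of disjuncts of $R$. We call the $G_i$ *links* and the $x_i$ *joints*. Let $\mathcal E_{h,k}$ be the set of expansions of patterns in $\mathcal P_{h,k}$. Any binary members of $\mathcal E_{h-1,k}$ can serve as links in $\mathcal E_{h,k}$.

**MSO-Datalog queries.** An *MSO-Datalog query* is given by a Datalog program together with an equivalent MSO formula. Rules may contain equalities and unsafe variables. The query is *positive* if relation symbols occur in the formula only under an even number of negations.

Regular queries translate effectively into positive MSO-Datalog queries, because $R^+(u,v)$ is equivalent to

$$\forall S\,\big(v\in S\ \vee\ \exists p,p'\,((p=u\vee p\in S)\wedge R(p,p')\wedge p'\notin S)\big).\tag{1}$$

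So do monadic Datalog programs, by quantifying universally over their intensional predicates.

The canonical databases of the expansions of a Datalog program have computably bounded treewidth. MSO satisfiability is decidable on structures of bounded treewidth. Hence containment of a Datalog query in an MSO-Datalog query is decidable [14, 15].

**Codes.** A *code of width $w$* for a database $D$ is a finite rooted tree with at least two nodes and at most two children per node. Each node $t$ has a *bag* $\bar b_t$, which is a $w$-tuple of elements, possibly with repetitions. We require that:

- every fact lies within some bag;
- the bags containing a given element form a nonempty connected set;
- of two adjacent bags, one contains all elements of the other.

A class of bounded treewidth has codes of bounded width. The last condition is met by inserting the union of two adjacent bags between them.

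Each node is labeled with the facts in its bag and with the equalities within the bag and with the parent's bag. Codes of width $w$ then form an MSO-definable set of trees. MSO on these trees can quantify over elements and sets of elements of $D$ [15].

**Cost logic.** A *cost formula* is an MSO formula that may also contain positive occurrences of atoms $|X|\le N$, for a single parameter $N$. It is evaluated *under* a value of $N$.

An *extended cost formula* may in addition contain positive occurrences of $z\in\mu^NY.\{y\mid\varphi(y,Y)\}$, where $\varphi$ is a cost formula positive in $Y$. This says that $z\in Y_N$, where $Y_0=\emptyset$ and $Y_{i+1}=\{y\mid\varphi(y,Y_i)\}$. In both logics, a formula that holds under $N$ holds under all larger values. A sentence is *bounded* if there is one $N$ under which it holds in all finite labeled binary trees.

**Theorem 1.** *Boundedness is decidable (a) for cost sentences* [11]*, and (b) for extended cost sentences* [4]*.*

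Part (b) is proved in [4] for infinite trees with quantification over finite sets, which includes the case of finite trees. We use it only for Theorem 17 and its consequences.

## 3. View Synthesis and Star Height

Let $\Sigma_s$ and $\Sigma_t$ be disjoint finite alphabets. A *mapping* $q_s\leadsto q_t$ consists of a query $q_s$ over $\Sigma_s\cup\Sigma_t$ and a query $q_t$ over $\Sigma_t$ of the same arity. *Views* $V$ assign to each $a\in\Sigma_s$ a query $V(a)$ over $\Sigma_t$ of the arity of $a$.

**Definition 2** ([6]). Views $V$ *exactly capture* a finite set $M$ of mappings if $q_s[V]$ is satisfiable and equivalent to $q_t$ for every mapping in $M$. The *exact view-existence problem* for a view language $\mathcal Q_v$ asks whether $M$ is exactly captured by views from $\mathcal Q_v$.

Throughout, **target queries are MSO-Datalog queries and source queries are positive MSO-Datalog queries**. We assume that all target queries are satisfiable. This can be tested, and otherwise the answer is negative.

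The *star height* of a query is the least height of an equivalent regular query, if there is one. We first check that this hierarchy does not collapse. Let $Q_0(x)$ be the query *true*, and let

$$Q_{h+1}(x)=\exists y\,\Big(\big[a(u,v)\wedge\exists z\,(b(v,z)\wedge Q_h(z))\big]^+(x,y)\wedge c(y,y)\Big).$$

**Proposition 3.** *The query $Q_h$ has star height $h$.*

*Proof.* An expansion of $Q_{h+1}$ is an $a$-path, the *spine*, that ends in a $c$-loop. Every spine vertex but the first has a $b$-edge to a *tooth*, which is an expansion of $Q_h$. By induction, every root-preserving homomorphism between expansions of $Q_h$ is an isomorphism. Let $T_{h,n}$ be the expansion of $Q_h$ in which all spines have length $n$.

We claim that for $n\ge3(k+1)$, the tree $T_{h+1,n}$ is not a minor of the Gaifman graph of any $G\in\mathcal E_{h,k}$. Equalities count as edges here. For $h=0$ the tree has too many vertices.

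For $h\ge1$, suppose that it is a minor. Some three consecutive spine vertices, with their teeth, are modeled without using top variables, and hence in the interior of one chain. By induction no tooth fits inside a link, so the model of each tooth contains a joint. Choose one joint for each tooth. The middle one separates the other two in the interior of the chain. But the two outer teeth are connected without passing through the middle tooth. This contradiction proves the claim.

Suppose now that $Q_{h+1}$ is equivalent to a union of patterns from $\mathcal P_{h,k}$. Then $T_{h+1,n}\sqsubseteq G\sqsubseteq T'$ for some $G\in\mathcal E_{h,k}$ and some expansion $T'$ of $Q_{h+1}$. The two homomorphisms compose to an isomorphism. So $T_{h+1,n}$ embeds in the canonical database of $G$, and is a minor of the Gaifman graph of $G$. This contradicts the claim. ∎

## 4. Congruence Classes of Conjunctive Queries

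Fix a set $M$ of mappings. Fix also a width $w$ such that the canonical databases of all expansions of its target queries have codes of width $w$.

A *context* for an $r$-ary CQ $G(\bar z)$ is a CQ $C(\bar x,\bar z)$, and $C[G]$ denotes $\exists\bar z\,(C\wedge G)$. For $r$-ary CQs over $\Sigma_t$, write $G\preceq G'$ if

$$C[G]\sqsubseteq q\quad\text{implies}\quad C[G']\sqsubseteq q$$

for all contexts $C$ and all target queries $q$ of $M$. The equivalence classes of this preorder are called *types*. We let a type stand for a representative when convenient.

**Lemma 4.**

1. *If $G'\sqsubseteq G$, then $G\preceq G'$.*
2. *The order $\preceq$ is preserved by substitution into CQs. The type of $G\wedge G'$ is the join of the types of $G$ and $G'$.*
3. *There are finitely many types of each arity. Representatives can be computed, and $\preceq$ is decidable.*

*Proof.* Part 1 is immediate. For part 2, replace one occurrence at a time and absorb the rest of the CQ into the context. The statement on joins then follows from part 1 and $G\wedge G\equiv G$.

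For part 3, regard a CQ as a structure on its variables in which equality atoms form an ordinary binary relation. The property "$G\sqsubseteq q$" of this structure is again defined by an MSO-Datalog query $\hat q$. Indeed, both MSO and Datalog can define the equivalence generated by the equality atoms and evaluate $q$ modulo it.

Let $n$ bound the quantifier ranks of the formulas $\hat q$. The structure $C[G]$ is the union of $C$ and $G$, which overlap in $\bar z$. By the composition theorem for MSO [15], whether $C[G]\sqsubseteq q$ depends only on the rank-$n$ theories of $C$ and $G$, with the free variables as constants. So there are finitely many types.

For effectiveness, suppose that $C[G]\sqsubseteq q$. The canonical database of some expansion of $\hat q$ maps into the structure $C[G]$. Merge those of its elements that map to the same variable of $\bar x\bar z$, add any missing variables of $\bar x\bar z$, and divide its facts between the two sides. This gives $C'$ and $G'$ of computably bounded treewidth with

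$$C\sqsubseteq C',\qquad G\sqsubseteq G',\qquad C'[G']\sqsubseteq q .$$

Compute finite lists of contexts and of CQs that realize all rank-$n$ theories occurring at this treewidth.

If $C$ witnesses $G\not\preceq G''$, then so does $C'$. Hence $\preceq$ can be tested on the listed contexts. Furthermore, $G$ has the same type as the conjunction of the CQs $G'$ obtained from all listed $C$ and all $q$ with $C[G]\sqsubseteq q$. Hence every type is represented by a conjunction of listed CQs. ∎

A *profile* is an upward closed set of types of one arity. The profile $\mathrm{pr}(P)$ of a query $P$ is the upward closure of the types of its expansions. We write ${\uparrow}\tau$ for the profile generated by a type $\tau$.

**Lemma 5.**

1. *If $P'\sqsubseteq P$, then $\mathrm{pr}(P')\subseteq\mathrm{pr}(P)$. The converse holds when $P$ is a target query of $M$.*
2. *For a Datalog query $\Phi$, the profile of $\Phi[P_1,\dots,P_m]$ is a monotone function of the profiles of the $P_i$. This function is computable when $\Phi$ is a CQ or a transitive closure.*

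*Proof.* Every expansion of $P'$ is contained in one of $P$, so Lemma 4(1) gives the first statement. If $P$ is a target query, then $G\sqsubseteq P$ and $G\preceq G'$ imply $G'\sqsubseteq P$, which gives the converse.

For part 2, an expansion of $\Phi[P_1,\dots,P_m]$ is an expansion of $\Phi$ in which atoms are replaced independently by expansions of the $P_i$. Now apply Lemma 4(2). For a CQ we can try all representatives. For a closure, note that the binary types form a finite semigroup $T_2$ under concatenation of links. We compute the subsemigroup generated by the given profile and close it upward. ∎

The next lemma turns sets of expansions back into queries. Let $c=|T_2|+1$.

**Lemma 6.** *For all $h,k$ and every profile $U$, some regular query of height at most $ch$ and with profile included in $U$ contains every $G\in\mathcal E_{h,k}$ whose type is in $U$.*

*Proof.* We use induction on $h$. The set $\mathcal E_{0,k}$ is finite, which settles $h=0$. For $h\ge1$ and $s\in T_2$, let $R_s$ be the query obtained for $h-1$ and ${\uparrow}s$.

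The words over $T_2$ with product $s$ are accepted by an automaton with $c$ states. They are therefore described by a regular expression with at most $c$ nested stars. Substitute $R_{s'}$ for each letter $s'$. The resulting query $C_s$ contains all chains of type $s$ with links in $\mathcal E_{h-1,k}$, and its profile is included in ${\uparrow}s$.

Now consider all existentially quantified conjunctions of at most $k$ relational atoms, equalities, and atoms $C_s$, on at most $k$ variables. The union of those whose profile is included in $U$ is the required query. ∎

Let $\mathcal Q_v$ be an effectively enumerable set of regular queries. A possibly extended cost formula $\psi(\bar x)$ *tracks* a profile $U$ in $\mathcal Q_v$ if:

- **(T1)** for every $P\in\mathcal Q_v$ with $\mathrm{pr}(P)\subseteq U$, there is an $N$ such that, on all codes, $P$ implies $\psi$ under $N$;
- **(T2)** for every $N$, there is a $P\in\mathcal Q_v$ with $\mathrm{pr}(P)\subseteq U$ such that, on all codes, $\psi$ under $N$ implies $P$.

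**Lemma 7.** *If one can compute, for every profile, a formula that tracks it in $\mathcal Q_v$, then exact view existence for $\mathcal Q_v$ is decidable. Views can then be computed when they exist.*

*Proof.* Consider an assignment of profiles $U_a$ to the source symbols, and let $V_U(a)$ be the union of the representatives of $U_a$. Call the assignment *sound* if $q_s[V_U]\sqsubseteq q_t$ for all mappings. There are finitely many assignments, and soundness is decidable. By Lemma 5, views $V$ satisfy all containments $q_s[V]\sqsubseteq q_t$ iff there is a sound assignment with $\mathrm{pr}(V(a))\subseteq U_a$ for all $a$.

For a sound assignment, let $q_s[\psi]$ be the formula of $q_s$ with each source symbol $a$ replaced by the formula tracking $U_a$. Since $q_s$ is positive, the following is a legal sentence:

$$\text{if the tree is a code, then}\quad\bigwedge_{q_s\leadsto q_t\in M}\forall\bar x\,\big(q_t(\bar x)\to q_s[\psi](\bar x)\big).\tag{2}$$

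If $V$ exactly captures $M$, then its profiles form a sound assignment, and (2) is bounded by (T1).

Conversely, suppose that (2) is bounded for a sound assignment. By (T2) there are views $V$ with $\mathrm{pr}(V(a))\subseteq U_a$ such that $q_t$ implies $q_s[V]$ on all coded databases. These include the canonical databases of the expansions of $q_t$, so $q_t\sqsubseteq q_s[V]$. Soundness gives the other containment.

Theorem 1 thus decides the problem. In the positive case we enumerate views and test the equivalences. ∎

## 5. Synthesis of Views of Bounded Height

To track a profile, a formula must say that *some* query of the right profile and of bounded size holds. A pattern may join its variables by closure atoms in an arbitrary graph, and MSO on a tree cannot quantify over such a graph. We show that the pattern can be rearranged to follow the tree.

Fix a code of a database $D$. A *cut* is a nonempty set $X$ of nodes. Two edges of the tree belong to the same *zone* if the path joining them passes through no node of $X$. The nodes of $X$ incident to a zone form its *boundary*. We only use cuts in which every zone has at most two boundary nodes.

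An element is *on the cut* if it occurs in a bag of $X$. Since the bags containing an element are connected, two facts follow:

- an element off the cut occurs in the bags of only one zone;
- an element on the cut that occurs in a bag of a zone also occurs in a boundary bag of that zone.

With each $t\in X$ we associate a tuple $\bar y_t$ of $w$ new variables, whose values are $\bar b_t$. Suppose that we are given a match in $D$ of an expansion $G$ of a pattern $P(\bar x)$. The *ports* of a zone are the variables $\bar y_t$ of its boundary nodes, together with the variables of $\bar x$ whose values are off the cut and in that zone. Let $\eta$ be any conjunction that equates each variable of $\bar x$ whose value is on the cut with a $y$-variable of the same value.

**Lemma 8.** *For all $h,k$ there is a $k'$, independent of $D$ and $X$, with the following property. If $P\in\mathcal P_{h,k}$, then there are finitely many patterns $P_j\in\mathcal P_{h,k'}$, called pieces, with expansions $G_j$, such that:*

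1. *The free variables of $P_j$ are the ports of a zone, and $G_j$ holds at their values.*
2. *We have $\exists\bar y\,(\eta\wedge\bigwedge_jP_j)\sqsubseteq P$ and $\exists\bar y\,(\eta\wedge\bigwedge_jG_j)\sqsubseteq G$.*
3. *Suppose that the values of all top variables of $P$ are on the cut. If $h=0$, every piece is quantifier-free. If $h\ge1$, every piece lies in $\mathcal P_{h-1,k'}$ or has the form $\exists u,v\,(R^+(u,v)\wedge P')$, where $P'\in\mathcal P_{h-1,k'}$ and $R$ is a union of patterns from $\mathcal P_{h-1,k}$.*

*Proof.* Call two variables of $G$ *close* if their values are off the cut and in the same zone.

*Opening the pattern.* We define a pattern $P^\circ$ by recursion on $h$. Consider an atom $R^+(u,v)$ of $P$ and its chain in $G$, with joints $x_0,\dots,x_m$. Replace every maximal segment $x_i,\dots,x_j$ of pairwise close joints, with $i<j$, by the atom $R^+(x_i,x_j)$. Each remaining link is an expansion of a disjunct $Q$ of $R$. We *open* this link, that is, we replace it by the atoms of $Q^\circ$.

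By construction, $P^\circ\sqsubseteq P$ and $G$ is an expansion of $P^\circ$. The arguments of every closure atom of $P^\circ$ are close. The ends of an opened link are not close.

*Bounding the clusters.* Join two variables of $P^\circ$ if their values are off the cut and they occur in a common atom. Call the connected components *clusters*. The values of a relational atom or an equality lie in one bag, so all variables of a cluster are close. In particular, a cluster contains at most one end of an opened link. It therefore cannot pass through the link, and it meets the link within a single cluster of that link.

Let $a_h$ bound the number of atoms that meet a cluster, with $a_0=k$. A cluster without top variables of $P$ lies in one chain. It meets at most one of the atoms $R^+(x_i,x_j)$ introduced for that chain, and at most two of its opened links. A cluster with top variables can enter each chain only from its two ends. From each end it meets at most one such atom and one opened link. So we may take $a_h=2k(1+a_{h-1})$.

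*Forming the pieces.* The atoms that meet a cluster form a piece, which belongs to the zone of that cluster. Every other atom is relational or an equality, and has all its values on the cut. It forms a piece by itself, in a zone with a bag that contains these values.

In each piece, replace every variable whose value is on the cut by a port with the same value. This is possible by the second fact above. Quantify the variables that are not ports. Finally, add for each zone a piece listing the equalities that hold between its $y$-ports. The sizes of all pieces are bounded in terms of $h$, $k$, $w$, and the alphabet. Let $G_j$ be the expansion of $P_j$ inherited from $G$.

Part 1 holds by construction. Since the bags containing an element are connected, the added equalities force any two $y$-variables with the same value to be equal. Hence the conjunctions in part 2 imply $P^\circ$ and $G$, respectively. Under the hypothesis of part 3, no cluster contains a top variable, and the description of such clusters above gives the stated form. ∎

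The lemma does not bound the number of pieces. This is harmless, because $\mathrm{pr}(P\wedge P')=\mathrm{pr}(P)\cap\mathrm{pr}(P')$ by Lemma 4(2). Only the *set* of profiles occurring in a zone matters.

**Lemma 9.** *For every $h$ and every profile $U$, one can compute a cost formula $\psi_h^U$ that tracks $U$ in the regular queries of height at most $h$. The relation symbols of the database occur only positively in it.*

*Proof.* We use induction on $h$, for all arities simultaneously.

We first define formulas $\pi^W(\bar z)$ that describe pieces with profile included in $W$. For $h=0$, let $\pi^W$ be the disjunction of all quantifier-free CQs with type in $W$. For $h\ge1$, let

$$\pi^W(\bar z)=\psi_{h-1}^W(\bar z)\ \vee\bigvee_{W_1,W_2}\exists u,v\,\Big(\big[\psi_{h-1}^{W_1}\big]^+(u,v)\wedge\psi_{h-1}^{W_2}(\bar z,u,v)\Big).$$

The disjunction ranges over those pairs for which $\exists u,v\,(R^+(u,v)\wedge P')$ has profile included in $W$ whenever $\mathrm{pr}(R)=W_1$ and $\mathrm{pr}(P')=W_2$. These pairs are computable by Lemma 5. The closure is written as in (1), which preserves positivity.

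The formula $\psi^U_h(\bar x)$ says that there are a set $X$ of nodes and, for every zone $Z$, a set $\mathcal W_Z$ of profiles such that:

- **(a)** $X$ contains the root, is closed under least common ancestors, and satisfies $|X|\le N$;
- **(b)** for all $Z$ and all $W\in\mathcal W_Z$, the formula $\pi^W$ holds at $\bar x$ followed by the boundary bags of $Z$;
- **(c)** if $A_W$ denotes a query of profile $W$, and $\bar y_Z$ lists the variables of the boundary nodes of $Z$, then the following query has profile included in $U$:

$$\exists\bar y\ \bigwedge_Z\ \bigwedge_{W\in\mathcal W_Z}A_W(\bar x,\bar y_Z).\tag{3}$$

We check that this is a cost formula. By (a), each zone has an upper boundary node, a unique top edge, and at most one lower boundary node. The sets $\mathcal W_Z$ can thus be guessed as a labeling of the top edges.

For (c), label each $t\in X$ with the profile of the part of (3) below $t$, with free variables $\bar x\bar y_t$. By Lemma 5, this label is a computable function of the labels of the at most two zones directly below $t$ and of their lower boundary nodes. So MSO can guess and verify these labels and inspect the one at the root.

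For (T1), it suffices to consider a pattern $P\in\mathcal P_{h,k}$ with $\mathrm{pr}(P)\subseteq U$. Given a match, choose a bag for the value of each top variable, add the root, and close under least common ancestors. This gives a cut with $|X|\le2k+2$.

Apply Lemma 8. Treat the equalities of $\eta$ as further pieces, and regard all of $\bar x$ as free in every piece. Let $\mathcal W_Z$ be the set of profiles of the pieces of $Z$. Condition (c) follows from Lemmas 8(2) and 5. The pieces come from a finite set that depends on $P$ but not on $D$. So Lemma 8(3) and the induction hypothesis give one $N$ under which (b) always holds.

For (T2), fix $N$. By induction, each $\pi^W$ under $N$ implies a regular query $P^W$ of height at most $h$ with profile included in $W$. If $\psi^U_h$ holds under $N$, then so does a query of the form (3), with $P^W$ in place of $A_W$ and with at most $2N$ zones. By (c) and monotonicity, its profile is included in $U$. There are finitely many such queries up to renaming, and their union is the required $P$. ∎

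Lemmas 7 and 9, with Theorem 1(a), give our first result.

**Theorem 10.** *Given a number $h$ and a set of mappings from positive MSO-Datalog queries to MSO-Datalog queries, one can decide whether the mappings are exactly captured by regular queries of height at most $h$. If they are, such views can be computed.*

**Corollary 11.** *The star height of a regular query, and an equivalent regular query of that height, are computable.*

*Proof.* An unsatisfiable query has star height zero. For a satisfiable query $q$, apply Theorem 10 to $a(\bar x)\leadsto q(\bar x)$ for $h=0,1,\dots$, up to the height of $q$. ∎

## 6. Synthesis of Arbitrary Regular Views

We now drop the bound on the height. The construction of Lemma 9 iterates a definition of relations between distant elements, whereas Theorem 1(b) only allows us to iterate a definition of a *set* of nodes. We show that a fixed height suffices to connect distant elements, provided that all deeper nesting is moved into subqueries attached at single bags.

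### 6.1 Summaries of Paths

Fix $h$, a code of $D$, and a simple path $t_0,\dots,t_n$ in it. Write $\bar b_i$ for the bag of $t_i$. Every node of the tree is *attached* at the index of the nearest node of the path.

An element is *left of $i$* if it occurs in a bag attached at some $j\le i$. It is *right of $i$* if it occurs in $\bar b_i$ or in a bag attached at some $j>i$. Every element is left or right of $i$, and the elements of $\bar b_i$ are both. We use the same terms for matched variables.

A CQ has *weight* at most $k$ if it lies in $\mathcal E_{h,k}$. An *$(i,j)$-query* is a CQ $G(\bar y,\bar y')$ of arity $2w$ that holds at $(\bar b_i,\bar b_j)$. We write $G\cdot G'$ for the composition of two CQs along a shared $w$-tuple, which is quantified.

**Lemma 12.** *For every $k$ there is a $k'$, independent of $m$, with the following property. Let $i_1<\dots<i_m$. Let $G(\bar u,\bar v)$ have weight at most $k$ and be matched with $\bar u$ left of $i_1$ and $\bar v$ right of $i_m$. Then*

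$$G\preceq G_0\cdot G_1\cdots G_m,$$

*where all factors have weight at most $k'$, the factor $G_0$ holds at $(\bar u,\bar b_{i_1})$, the factor $G_m$ holds at $(\bar b_{i_m},\bar v)$, and every other $G_l$ is an $(i_l,i_{l+1})$-query.*

*Proof.* Apply Lemma 8 to the cut $\{t_{i_1},\dots,t_{i_m}\}$. The value of a variable of $\bar v$ lies in $\bar b_{i_m}$ or in the zone of the edge $t_{i_m}t_{i_m+1}$. The value of a variable of $\bar u$ lies in $\bar b_{i_1}$ or in a zone, different from that one, whose only boundary node is $t_{i_1}$.

We can therefore distribute the expansions of the pieces and the equalities of $\eta$ among factors as required. In each factor, keep only one conjunct of each type. This preserves the type and bounds the weight. ∎

We refer to this operation as *cutting $G$ at $i_1,\dots,i_m$*.

The types of arity $2w$ form a finite ordered semigroup $T$ under composition. A long composition of such CQs need not be a chain, since consecutive factors share $w$ variables. We therefore keep track of CQs with a bottleneck. A CQ is *pinched* if it has the form

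$$\exists x\,\big(G_1(\bar y,x)\wedge G_2(x,\bar y')\big).$$

Its weight as a pinched CQ is the sum of the weights of its two halves. A composition of pinched CQs consists of a half, a chain, and another half.

A *summary* is a pair $e=(\tau,\Pi)$, where $\tau\in T$ and $\Pi$ is a downward closed set of types below $\tau$. Summaries are ordered componentwise. They form a finite ordered semigroup $S$ under

$$(\tau,\Pi)(\tau',\Pi')=\big(\tau\tau',\ {\downarrow}(\Pi\tau'\cup\tau\Pi')\big),$$

where ${\downarrow}$ denotes downward closure. This semigroup does not depend on $h$.

We say that $e$ *bounds* the interval $[i,j]$ *at weight $k$* if every $(i,j)$-query of weight at most $k$ has type at most $\tau$, and every pinched one has its type in $\Pi$.

**Lemma 13.** *For every $k$ there is a $k'$, independent of $m$, with the following property. If $e_l$ bounds $[i_{l-1},i_l]$ at weight $k'$ for $l=1,\dots,m$, then $e_1\cdots e_m$ bounds $[i_0,i_m]$ at weight $k$.*

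*Proof.* For the first component, cut at $i_1,\dots,i_{m-1}$.

For a pinched query, let $l<m$ be least such that its middle variable $x$ is left of $i_l$, and let $l=m$ if there is none. Cut the first half at $i_1,\dots,i_{l-1}$ and the second half at $i_l,\dots,i_{m-1}$. The two factors containing $x$ form a pinched $(i_{l-1},i_l)$-query, and each other interval receives one factor. ∎

Let $e=(\tau,\Pi)$ be idempotent. Then $\tau\tau=\tau$ and $\Pi\tau\cup\tau\Pi\subseteq\Pi$, so $\Pi$ is closed under products. Let $\sigma$ be the join of the idempotent types in $\Pi$, where the empty join is the type of *true*. Define

$$e^\sharp=e\,(\sigma,\emptyset)\,e=\big(\tau\sigma\tau,\ {\downarrow}(\Pi\sigma\tau\cup\tau\sigma\Pi)\big).$$

Since $\sigma\preceq\tau$, we have $e^\sharp\le e$. The next lemma says that, across a long repetition of $e$, a query of bounded weight achieves no more than a bundle of parallel chains.

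**Lemma 14.** *For every $k$ there are $k'$ and $m_0$ with the following property. If an idempotent $e$ bounds each of $[i_0,i_1],\dots,[i_{m-1},i_m]$ at weight $k'$, and $m\ge m_0$, then $e^\sharp$ bounds $[i_0,i_m]$ at weight $k$.*

*Proof.* All intervals in this proof have endpoints among $i_0,\dots,i_m$. The *length* of an interval is the number of given intervals that it contains. All CQs constructed below have weights bounded in terms of $h$ and $k$. By Lemma 13, we can choose $k'$ so that $e$ bounds every interval at these weights. Put $\tau^\sharp=\tau\sigma\tau$.

Let $G(\bar u,\bar v)$ be matched with $\bar u$ left of $a$ and $\bar v$ right of $b$. We say that $G$ *narrows on* $[a,b]$ if

$$G\preceq G_L\cdot\tau^\sharp\cdot G_R$$

for some $G_L$ and $G_R$ of bounded weight that hold at $(\bar u,\bar b_a)$ and $(\bar b_b,\bar v)$. It suffices that $G$ narrows on a subinterval of $[a,b]$. Indeed, we can then cut $G_L$ at $a$ and $G_R$ at $b$, where necessary, and use $\tau\tau^\sharp=\tau^\sharp\tau=\tau^\sharp$.

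By Ramsey's theorem there is an $r$ such that every sequence of $r$ elements of $T$ has a segment with idempotent product that avoids the first and last positions. Put $\ell_{-1}=1$ and $\ell_j=(2k+1)\,r\,\ell_{j-1}$. We prove by induction on $j\le h$:

> Every $G\in\mathcal E_{j,k}$ matched as above narrows on $[a,b]$, provided that $[a,b]$ has length at least $\ell_j$.

*Reduction to one chain.* Rewrite each top-level relational atom of $G$ using fresh variables, equated with its original arguments. Give each quantified top variable a *location*, namely an index at which a bag containing its value is attached. The fresh variables of one atom receive the same location. There are at most $2k$ locations.

Hence there is a subinterval $[a',b']$ of length $r\ell_{j-1}$ with no location in $(a',b']$. This divides the top variables into left ones and right ones. The free variables keep their sides, and every relational atom lies on one side.

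Conjuncts whose top variables are all on one side go into $G_L$ or $G_R$. It remains to show that each equality or chain joining the two sides narrows on $[a',b']$. The resulting expressions can then be made to share the free variables of their copies of $\tau^\sharp$. By Lemma 4(1) this only increases the type, and one copy of $\tau^\sharp$ then suffices.

So consider a chain with joints $x_0,\dots,x_p$, read from its left end to its right end. We treat an equality as a chain without links. Divide $[a',b']$ into $r$ blocks $[c_0,c_1],\dots,[c_{r-1},c_r]$ of length $\ell_{j-1}$.

*Case 1: some link jumps over a block.* That is, for some $l$, the link starts left of $c_{l-1}$ and ends right of $c_l$. By induction the link narrows on this block. Add the part of the chain before the link to $G_L$, and the part after it to $G_R$. Each part is a single chain, so the weights stay bounded. Thus the whole chain narrows on the block.

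*Case 2: no link jumps over a block.* Let $z_0=x_0$. For $l=1,\dots,r$, let $z_l$ be the first joint from $z_{l-1}$ onward that is right of $c_{l-1}$. It exists because $x_p$ is such a joint.

By induction on $l$, the joint $z_l$ is left of $c_l$. This is clear if $z_l=z_{l-1}$. Otherwise the predecessor of $z_l$ is left of $c_{l-1}$, and the link between them does not jump over the block.

Let $z_{r+1}=x_p$. For $l=0,\dots,r$, cut the part of the chain between $z_l$ and $z_{l+1}$ at $c_l$, reading an empty part as an equality. The two factors containing $z_l$, for $1\le l\le r$, form a pinched $(c_{l-1},c_l)$-query. Its type $s_l$ lies in $\Pi$. The type of the chain is therefore at most

$$G_L\cdot s_1\cdots s_r\cdot G_R .$$

Some inner segment of $s_1,\dots,s_r$ has an idempotent product. This product lies in $\Pi$, so it is at most $\sigma$. Hence $s_1\cdots s_r\preceq\tau\sigma\tau$, which completes the induction.

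Finally, let $m\ge2\ell_h+2$. An $(i_0,i_m)$-query of weight at most $k$ narrows on $[i_1,i_{m-1}]$, so its type is at most $\tau\tau^\sharp\tau=\tau^\sharp$.

For a pinched query, put $l=\lfloor m/2\rfloor$. If its middle variable is right of $i_l$, then its first half narrows on $[i_1,i_l]$. The resulting $G_R$ and the second half form a pinched $(i_l,i_m)$-query. So the type lies in ${\downarrow}(\tau^\sharp\Pi)\subseteq{\downarrow}(\tau\sigma\Pi)$. If the middle variable is left of $i_l$, the symmetric argument gives a type in ${\downarrow}(\Pi\sigma\tau)$. ∎

We combine Lemmas 13 and 14 along a tree of bounded depth. Such trees are standard for stabilization monoids [9, 23]. We give the short argument for our operation $\sharp$. Let $H=9|S|(|S|+1)$.

**Lemma 15.** *For every $m_0\ge2$, every nonempty word over $S$ is the sequence of leaf labels of a tree of depth at most $H$ in which each inner node is of one of two kinds:*

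- *it has at most $m_0$ children and is labeled with the product of their labels;*
- *it has more than $m_0$ children, all labeled with one idempotent $e$, and is labeled with $e^\sharp$.*

*Proof.* We first show that if $e^\sharp\ne e$, then $e^\sharp$ generates a strictly smaller two-sided ideal than $e$. Suppose that the ideals are equal. Since $e^\sharp\in eSe$ and $S$ is finite, $e^\sharp$ lies in the maximal subgroup with identity $e$. So for some $p\ge1$ we have $e=(e^\sharp)^p\le e^\sharp e^{p-1}=e^\sharp\le e$.

By Simon's theorem [22], every nonempty word has a *factorization tree* of depth at most $9|S|$. In such a tree, each inner node is labeled with the product of its children, and if there are more than two children, they carry the same idempotent. Call a node *unstable* if it has more than $m_0$ children and its label $e$ differs from $e^\sharp$. Call a factor of the word *critical* if it has a factorization tree of depth at most $9|S|$ whose only unstable node is the root.

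We proceed in rounds. In each round, choose a maximal family of disjoint critical factors, and replace each by the letter $e^\sharp$, where $e$ is its product. By maximality, a factor chosen in a later round contains a letter produced in the preceding round. Its replacement generates a strictly smaller ideal than that letter. So after at most $|S|$ rounds no critical factor is left.

A factorization tree of depth at most $9|S|$ for the final word has no unstable node, since a lowest one would give a critical factor. Stacking the trees used proves the lemma. ∎

### 6.2 Flattening

For each type $\alpha$ of arity at most $2w+1$, we add a relation symbol $L_\alpha$ of that arity. The type of a CQ over the enlarged alphabet is found by substituting a representative of $\alpha$ for each $L_\alpha$. Containment is preserved by substitution, so the first two parts of Lemma 4 remain true. Hence Lemmas 6, 8, and 9 hold over this alphabet, for codes of any fixed width, with the same proofs.

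A *token* is a tuple $\iota=(t,\bar d_1,\alpha_1,\bar d_2,\alpha_2)$. Here $t$ is a node, each $\bar d_i$ is a tuple of at most $2w$ entries of $\bar b_t$, and $\alpha_i$ is a type of arity $|\bar d_i|+1$. The token is *$(h,k)$-valid* if there are an element $d$ of $D$ and CQs $G_1,G_2\in\mathcal E_{h,k}$ over $\Sigma_t$ such that $\alpha_i\preceq G_i$ and $G_i$ holds at $(\bar d_i,d)$, for $i=1,2$. The witness $d$ may be far from $t$.

For a set $Y$ of tokens, let $D[Y]$ extend $D$ by a new element $v_\iota$ for every token $\iota$, and by the facts

$$L_{\alpha_1}(\bar d_1,v_\iota),\qquad L_{\alpha_2}(\bar d_2,v_\iota)\qquad\text{for }\iota\in Y.$$

**Lemma 16.** *For all $h,k$ there are $K$ and $K'$ with the following property. Let a binary CQ $G\in\mathcal E_{h,k}$ hold at $(d,d')$ in a coded database $D$, and let $Y$ contain all $(h,K)$-valid tokens. Then some $G'\in\mathcal E_{H,K'}$ with $G\preceq G'$ holds at $(d,d')$ in $D[Y]$.*

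The height $H$ of $G'$ is independent of $h$.

*Proof.* If $d$ and $d'$ share a bag, a single $L$-atom suffices. Otherwise take a path $t_0,\dots,t_n$ from a bag containing $d$ to a bag containing $d'$. By adding unused free variables, which we quantify again at the end, we may assume that $G$ is a $(0,n)$-query of weight at most $k_0=k+2w$.

Choose $k_0\le k_1\le\dots\le k_H$ so that $k_{j+1}$ serves as $k'$ for $k_j$ in Lemmas 13 and 14. Let $m_0\ge3$ be large enough for all these uses of Lemma 14, and let $K=k_H+1$.

Label each interval $[i,i+1]$ with the least summary that bounds it at weight $k_H$. Apply Lemma 15 to the resulting word. By Lemmas 13 and 14, the label of a node at distance $j$ from the root bounds its interval at weight $k_j$. In particular, $G\preceq\tau$ for the first component $\tau$ of the root label.

Say that $(\tau,\Pi)$ is *realized at height $g$* on $[i,j]$ if the following CQs hold at $(\bar b_i,\bar b_j)$ in $D[Y]$:

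- a CQ in $\mathcal E_{g,K'}$ of type at least $\tau$;
- for each $s\in\Pi$, a pinched CQ of type at least $s$ with both halves in $\mathcal E_{g,K'}$.

We show that the label of a node whose subtree has depth $g$ is realized at height $g$. The bound $K'$ may grow with $g$ and $m_0$, but will not depend on $D$.

At a leaf, the two bags lie within one of them. Each CQ of weight at most $k_H$ that holds there is represented by one $L$-atom with an unused last argument, and the conjunction of one such atom per type realizes $\tau$. A pinched CQ is represented by the two atoms of one token, with $v_\iota$ as the value of its middle variable.

At a node with at most $m_0$ children, we compose their realizations. This does not increase the height, and a composition with a pinched factor is pinched.

Consider a node with $m>m_0$ children labeled $e=(\tau,\Pi)$. For each idempotent $f\in\Pi$, compose pinched realizations of $f$ over the $m-2$ inner children. The result has type at least $f$. It consists of two halves joined by one chain, each link of which is made of two halves. Its height thus increases by one, and its size parameter does not depend on $m$. The conjunction over all $f$ realizes $(\sigma,\emptyset)$ on the inner children. Composing with the first and last child realizes $e^\sharp$.

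The realization of the root label is the required $G'$. ∎

**Theorem 17.** *Given a set of mappings from positive MSO-Datalog queries to MSO-Datalog queries, one can decide whether the mappings are exactly captured by regular queries. If they are, such views can be computed.*

*Proof.* By Lemma 7, it suffices to track each profile $U$ in the set of all regular queries.

Enlarge each code by giving every token $\iota$ at a node $t$ its own leaf, with bag $\bar b_tv_\iota$. To keep the tree binary, replace $t$ by a path of copies. The enlarged trees form an MSO-definable set, and we evaluate sentence (2) on them, with the quantifiers of $q_s$ and $q_t$ restricted to $D$. Each enlarged tree is a code of width $w+1$ for every $D[Y]$. The set $Y$ is now a set of nodes, and the $L$-facts are definable positively from it.

Let $H'=c(H+1)$, and write $\psi^W$ for the formula $\psi^W_{H'}$ of Lemma 9 over the enlarged alphabet. Let $\Gamma_N(Y)$ be the set of tokens $(t,\bar d_1,\alpha_1,\bar d_2,\alpha_2)$ such that

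$$\exists v\,\big(\psi^{\uparrow\alpha_1}(\bar d_1,v)\wedge\psi^{\uparrow\alpha_2}(\bar d_2,v)\big)\quad\text{holds in }D[Y]\text{ under }N.$$

This operator is defined by a cost formula positive in $Y$. Hence there is an extended cost formula $\chi^U(\bar x)$ which says that $\psi^U(\bar x)$ holds under $N$ in $D[\Gamma_N^N(\emptyset)]$. We show that $\chi^U$ tracks $U$. Below, $W$ ranges over $U$ and the finitely many profiles ${\uparrow}\alpha$ used in $\Gamma_N$.

For (T1), we prove the following statement by induction on $h$:

> For every $k$ there is an $N$ such that, whenever a CQ $G\in\mathcal E_{h,k}$ with type in $W$ holds at a tuple of $D$, the formula $\psi^W$ holds at that tuple under $N$ in $D[\Gamma_N^h(\emptyset)]$.

For $h=0$ this is (T1) for $\psi^W$. For $h\ge1$, apply Lemma 16 to every link of the top-level chains of $G$. We obtain $G'\in\mathcal E_{H+1,k'}$ with $G\preceq G'$ that holds in $D[Y]$, where $Y$ is the set of $(h-1,K)$-valid tokens. Here $k'$ and $K$ do not depend on $G$ or $D$.

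By induction, $Y\subseteq\Gamma_N^h(\emptyset)$ for large $N$. By Lemma 6, all these CQs $G'$ are contained in one regular query of height at most $H'$ with profile included in $W$. Property (T1) for $\psi^W$ completes the induction. Taking also $N\ge h$ gives (T1) for $\chi^U$.

For (T2), fix $N$, and suppose that all tokens in $Y$ are $(h,k)$-valid. Suppose that $\psi^W$ holds under $N$ at a tuple of $D[Y]$. By (T2) for $\psi^W$, some CQ in $\mathcal E_{H',k_N}$ with type in $W$ holds there, where $k_N$ does not depend on $D$ or $Y$.

Send each $v_\iota$ with $\iota\in Y$ to a witness of its validity, and send the other new elements to any element of $D$. Replace each $L$-atom by the corresponding witnessing CQ. The result has type in $W$ and holds in $D$ at the image of the tuple. It lies in $\mathcal E_{h+H',k'}$, for some $k'$ that depends only on $k$ and $k_N$.

In particular, all tokens in $\Gamma_N(Y)$ are $(h+H',k')$-valid. Apply this $N$ times, starting from $Y=\emptyset$, and then once more for $\psi^U$. We obtain $h^*$ and $k^*$, independent of $D$, such that $\chi^U$ under $N$ is always witnessed by a CQ in $\mathcal E_{h^*,k^*}$ with type in $U$. Lemma 6 provides one regular query with profile included in $U$ that contains all these CQs. ∎

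## 7. Extensions

### 7.1 UC2RPQs and UCRPQs

Let $\Sigma_t$ consist of binary symbols. A 2RPQ selects the pairs of elements joined by a path whose label lies in a given regular language over the symbols and their inverses. The empty word is allowed. A UC2RPQ is a finite union of existentially quantified conjunctions of 2RPQs, and a UCRPQ is a UC2RPQ without inverses. These languages do not form a level of the height hierarchy, but the argument of Section 5 applies to them.

**Theorem 18.** *Given a set of mappings from positive MSO-Datalog queries to MSO-Datalog queries over a binary target alphabet, one can decide whether the mappings are exactly captured by UC2RPQs, and whether they are exactly captured by UCRPQs. If they are, such views can be computed.*

*Proof.* Let $\pi^W(\bar z)$ be the union of all CQs with type in $W$ that consist of a single path between two variables of $\bar z$. An equality counts as an empty path. The type of a path is the product of the types of its edges in the finite semigroup $T_2$. So $\pi^W$ is a computable finite union of 2RPQs, and its profile is included in $W$. Define $\psi^U$ from these formulas by conditions (a)–(c) in the proof of Lemma 9.

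Property (T2) follows as before, since the queries (3) are now UC2RPQs.

For (T1), take a match of an expansion $G$ of a conjunction of 2RPQs whose profile is included in $U$. Choose the cut as before, so that the values of the variables of the conjunction lie on it. Split each path of $G$ at every variable whose value is on the cut. Each resulting subpath lies in one zone and has its ends in boundary bags of that zone.

Take as pieces these subpaths, the equalities between ports, and the equalities of $\eta$. Their conjunction, with the $y$-variables quantified, is contained in $G$, so its profile is included in $U$. Thus (a)–(c) hold.

Lemma 7 now gives the result for UC2RPQs. For UCRPQs, allow only forward paths in $\pi^W$. ∎

### 7.2 Rewritability

We apply Theorems 10, 17, and 18 to the mapping $a(\bar x)\leadsto q(\bar x)$. An unsatisfiable query is equivalent to the empty union and needs no test.

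**Corollary 19.** *Let $q$ be an MSO-Datalog query, for instance a monadic Datalog program or a regular query.*

1. *One can decide whether $q$ is equivalent to a regular query and, if so, compute an equivalent regular query of least height.*
2. *If the alphabet is binary, one can decide whether $q$ is equivalent to a UC2RPQ, and whether it is equivalent to a UCRPQ, and compute such a query when it exists.*

The corollary covers all ontology-mediated queries that translate effectively into monadic Datalog, such as atomic queries under $\mathcal{ELI}$ ontologies. Some restriction on the Datalog program is necessary, since without one even star height zero is undecidable [17].

## 8. Conclusions

We have shown that exact view synthesis remains decidable when conjunction and transitive closure nest freely in both mappings and views, and that the nesting depth of the views can be minimized. The instance with a single trivial source query computes the star height of a regular query. It also decides whether a monadic Datalog program can be written as a regular query or as a UC2RPQ.

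Three questions remain open. The first is the complexity of these problems: our algorithms pass through monadic second-order logic and give no elementary bound. The second is whether the star height of a regular path query, in our sense, can be smaller than the classical star height of its language. The third is whether the results extend to closures with parameters, or to closures over tuples. Our proofs use the fact that consecutive links of a chain share a single variable.
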